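# ROUTING THE HEAD OF AN SMD PLACEMENT MACHINE: NEARLY TIGHT LOGARITHMIC APPROXIMATION BOUNDS

Claude

*Autonomous unpublished manuscript*

The head of an SMD placement machine carries $r$ nozzles, each able to hold only certain components. For fixed nozzles and feeders, the least number of subtours is given by a parametric flow. We study the total travel time of the subtours in the plane and determine its approximability up to lower order factors. For every fixed $\varepsilon>0$ we give a randomized polynomial algorithm with expected ratio $O(\log^{1+\varepsilon} r)$. Ratio $O(\log r)$ is achieved deterministically in time $r^{O(\log\log r)}$ times a polynomial, even if the admissible loads of the head form an arbitrary matroid of rank $r$. Conversely, every constant ratio is NP-hard, and no quasi-polynomial algorithm has ratio $O(\log^{1-\varepsilon} r)$ unless NP has randomized quasi-polynomial algorithms. The lower bounds hold even if each component fits only one nozzle.

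*Keywords:* SMD machine optimization, vehicle routing, matroid, network flow, approximation algorithm

*Classification:* 90B30, 90C27, 68W25, 68Q17

## 1. INTRODUCTION

A pick-and-place machine assembles a printed circuit board in subtours. In each subtour its head takes at most one component with each of its $r$ nozzles, passes a camera, and carries the components to their positions on the board. Since a nozzle fits only some components, the grouping of components into subtours and the routing of the head depend on each other. The usual tools for this problem are integer programming and heuristics, see [3, 17].

Cechlárová and Fleiner [6] fix the nozzles and the feeders and minimize the number of subtours, by a strongly polynomial sequence of maximum flow computations. They choose this objective as a practical substitute for the assembly time. In the worst case the two objectives are far apart (see Section 2), so we ask how well the time itself can be minimized.

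If every nozzle fits every component, the routing problem is capacitated vehicle routing, which has a constant factor approximation [13]. In general, the clients of one tour have to be independent in a transversal matroid. We know of no earlier study of the approximability of this problem, but a bound follows from general methods. One can cover the components greedily and find each subtour by submodular orienteering. For the latter, Chekuri and Pál [9] obtained a logarithmic ratio in quasi-polynomial time, and Belgi and Nutov [5] recently did so in polynomial time. In the plane, after rounding the positions to a grid, this gives ratio $O(\log^2 r)$. One logarithm comes from finding a subtour and the other from covering.

We show that in the plane these two losses can be added instead of multiplied, and that the resulting bound is nearly optimal.

- Ratio $O(\log r)$ is achievable for every matroid of rank $r$, in time $r^{O(\log\log r)}$ times a polynomial (Theorem 4.2).
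- For nozzle constraints and fixed $\varepsilon>0$, expected ratio $O(\log^{1+\varepsilon}r)$ is achievable in polynomial time (Theorem 5.2).
- Ratio $O(\log^{1-\varepsilon}r)$ is impossible in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. Under a stronger complexity assumption, so is $o(\log r/(\log\log r)^2)$ (Theorem 6.5).

Both algorithms first construct routes that overload the head by a factor of about $\log r$, but lose only a constant factor otherwise. If a component lies on about $\log r$ such routes, it can be shared among them. A single matroid partition or maximum flow then removes all the overload. Covering the components this many times is no more expensive, up to a constant, than the usual bound for covering them once.

Several ingredients are known. We use the dissection of Arora [2], which Antoniadis et al. [1], following [7], combined with the random rounding of Garg, Konjevod and Ravi [12] to treat the group traveling salesman problem. A general framework for rounding dynamic programs under packing constraints appears in [4]. Section 4 uses recursive greedy search [9] with varying multipliers, in the spirit of [15]. Merging levels of a recursion to obtain polynomial time goes back at least to [8]. The lower bound combines the recursive composition of Halperin and Krauthgamer [14], the partition systems of Feige [10], and the symmetry of colourings used for the domatic number in [11]. Safra and Schwartz [19] transferred the hardness of covering problems to tours in the plane. Our reduction has to meet an extra requirement: every point must be served, so all the candidate positions have to be partitioned into good tours.

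Section 2 defines the problem and Section 3 discretizes the routes. The algorithms are in Sections 4 and 5, the lower bound is in Section 6, and Section 7 lists open problems.

## 2. DEFINITIONS AND NOTATION

We are given a set $V$ of $n$ *components*, each with a rational position in the plane, and a *camera* at a different point $o$. Several components may share a position. Distances are rectilinear; any other fixed norm changes only constants. For a finite set $I$, let $\tau(I)$ be the length of a shortest closed walk through $o$ and $I$.

There are $r\ge4$ *nozzles*, and it is specified which nozzle fits which component. A set $I\subseteq V$ is *independent* if its components can be matched to distinct nozzles that fit them. In the *matroid version*, the independent sets are instead those of any matroid on $V$ of rank $r\geq 4$, given by an oracle. All singletons are assumed independent.

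Picking is described by a given list of *passes*. A pass $\pi$ starts and ends at the camera, takes time $a_\pi\ge0$, and gives access to a set $V_\pi\subseteq V$. These sets cover $V$. For the machine of [6], a pass would sweep one interval of each feeder rack and possibly the tray, so the list has polynomial length.

A *subtour* is a pair $(\pi,I)$ with $I\subseteq V_\pi$ nonempty and independent. Its *time* is $a_\pi+\tau(I)$. A *schedule* is a family of subtours whose sets partition $V$, and OPT denotes the least total time of a schedule. In this model the head also returns to the feeders by way of the camera, which at most doubles its travel. Offsets between the nozzles are neglected.

Let $d_v$ be the least time of a subtour that places only $v$. No subtour containing $v$ is faster, so

$$\mathrm{OPT}\le\sum_{v\in V}d_v\le r\cdot \mathrm{OPT}. \tag{1}$$

Minimizing the number of subtours can lose almost this whole factor $r$. Take one pass of time zero. For each $j=2,\dots,r$, put $r$ components that fit only nozzle $j$ very close to the camera. Put $r$ components that fit every nozzle at one point at distance 1. In a schedule with $r$ subtours, nozzle 1 must carry all the remote components, so the time is at least $2r$. With one more subtour the time is close to 2.

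We use the following facts, see [16, Chapter 13]. The unions of $j$ independent sets form a matroid. For nonnegative weights, the maximum weight of an independent subset of $S$ is a monotone submodular function of $S$. Given $R_1,\dots,R_p\subseteq V$, a set $A_0$ can be partitioned into independent sets $I_i\subseteq R_i$ if and only if

$$\sum_{i}\operatorname{rank}(A\cap R_i)\ge|A|\quad\text{for all }A\subseteq A_0. \tag{2}$$

All the corresponding computations take polynomial time.

## 3. ROUTES IN A DISSECTED SQUARE

Take a square with odd integer corners and side $2^{h+1}$, and quarter it recursively $h$ times. The squares obtained form its *dissection*. The original square is the *root*, of depth 0, and the squares of side 2 are the *leaves*. For a given $m$, the *portals* of a square are the points that divide its sides into $m$ equal parts, corners included.

We need Arora's Structure Theorem for a fixed accuracy ([2], see also [16, Section 21.2]). In the form below, a root of twice the size replaces the wrap-around of the shifted grid.

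**Theorem 3.1.** There is a constant $c_0$ with the following property. Every set $Z\subseteq(8\mathbb Z)^2\cap[-L,L]^2$, $L\geq 8$, lies in a dissected square of side at most $c_0L$ that contains, for some $m\le c_0\log L$, a closed curve through $Z$ such that

(i) the curve is at most $c_0$ times as long as a shortest tour of $Z$;

(ii) it enters and leaves each square of the dissection at most $c_0$ times, and only through portals.

A *frame* consists of a pass $\pi$, a radius $D\in\{\|v-o\|:v\in V\}$, a root square and a value of $m$. Its coordinates have origin $o$ and unit $D/(8r)$. The root contains $o$, and the root and $m$ obey the bounds of Theorem 3.1 for $L=8r$. There are polynomially many frames, and their depths are bounded by an integer $H=O(\log r)$.

Within a frame, round each $v\in V_\pi$ with $\|v-o\|\le D$ to a nearest point $v'$ of $(8\mathbb Z)^2$. Let $V_Q$ be the set of these components with $v'$ in the square $Q$. A rounded point in the root is the centre of a leaf, so the four children of $Q$ partition $V_Q$.

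A *state* of $Q$ is a list of at most $c_0+1$ ordered pairs of points. Each point is a portal of $Q$, or is $o$ if $o\in Q$. The root has only one state, the single pair $(o,o)$. Every square has at most $\Delta=(\log r)^{O(1)}$ states.

An *option* for a state $\sigma$ is a choice of states for the four children whose pairs can be arranged, each used exactly once, into chains $(p_0,p_1),(p_1,p_2),\dots,(p_{l-1},p_l)$, with one chain for each pair $(p_0,p_l)$ of $\sigma$. Working upwards, we discard the states of inner squares that have no option.

A *plan* $W$ assigns a state to every square of a frame, so that the states of the children always form an option for the state of their parent. A leaf is *active* if its list is nonempty, and $V(W)$ is the union of the sets $V_Q$ over the active leaves. The *length* of a leaf state is the sum of $\|p-p'\|$ over its pairs, in the original units. Let $\ell(W)$ be the total length of the leaf states, and put

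$$c(W)=a_\pi+3D+\ell(W).$$

**Lemma 3.2.** There is a constant $c_1$ such that

(i) every nonempty independent $I\subseteq V(W)$ can be placed by a subtour of time at most $c(W)$;

(ii) for every subtour $(\pi,I)$ there is a plan $W$ with $I\subseteq V(W)$ and $c(W)\le c_1(a_\pi+\tau(I))$.

P r o o f. (i) The pairs in the leaves concatenate into a closed walk through $o$ of length $\ell(W)$ that meets every active leaf. Each $v\in I$ is within $8+2$ units of this walk. At most $r$ detours are needed, of total length at most $20r$ units, which is less than $3D$.

(ii) Take $D=\max_{v\in I}\|v-o\|$, so that $\tau(I)\ge2D$. Rounding lengthens the tour by at most $16r$ units, that is, by at most $2D$. Apply Theorem 3.1 to $o$ and the rounded points, and cut the resulting curve at $o$. Let the state of $Q$ list the ends of the maximal pieces of the curve in $Q$. This is a plan with $I\subseteq V(W)$ and $\ell(W)\le2c_0\tau(I)$. □

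## 4. A LOGARITHMIC RATIO FOR EVERY MATROID

Put $k=2H$, and call a set *light* if it is a union of $k$ independent sets. The next lemma shows that a light set can compete with the best independent set at the loss of only a factor 2.

**Lemma 4.1.** Given weights $w:V\to\mathbb Q_{\ge0}$, one can find a plan $W$ and a light set $R\subseteq V(W)$ such that

$$2w(R)-c(W)\ge w(I)-c(W^*)$$

for every plan $W^*$ and every independent $I\subseteq V(W^*)$. The running time is $r^{O(\log\log r)}$ times a polynomial.

P r o o f. We treat each frame separately and keep the best result. Let $\rho_j(S)$ be the maximum weight of a subset of $S$ that is a union of $j$ independent sets, with $\rho_0=0$. Define

$$g(S)=\frac1k\sum_{j=1}^k\rho_j(S),\qquad g(R\mid S)=g(R\cup S)-g(S).$$

The function $g$ is monotone and submodular. Since $\rho_j\ge(j/k)\rho_k$, we have $\rho_k/2\le g\le\rho_k$. If $I$ is independent and disjoint from $S$, then $\rho_j(S\cup I)\ge\rho_{j-1}(S)+w(I)$. Summing over $j$ gives

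$$g(I\mid S)\ge w(I)-\frac{\rho_k(S)}k\ge w(I)-\frac{g(S)}H. \tag{3}$$

Put $\alpha_i=2-i/H$. A recursive procedure receives a square $Q$, a state $\sigma$ of $Q$, and a set $S$ disjoint from $V_Q$. It assigns states to all squares inside $Q$. It also returns the set $R$ of components in their active leaves and the total length $\ell$ of their leaf states.

At a leaf there is nothing to choose. If $Q$ is an inner square of depth $i$, the procedure tries every option for $\sigma$. For each option it calls itself on the four children in a fixed order, passing to each child the union of $S$ and the sets returned for the earlier children. It keeps the option whose combined result maximizes $\alpha_i\,g(R\mid S)-\ell$. We start at the root with $S=\emptyset$. The number of calls is $O((4\Delta^4)^H)=r^{O(\log\log r)}$.

Fix $W^*$ and $I$ in this frame, and let $h$ be its depth. Starting from the first call, follow the calls made for the options used by $W^*$. This singles out one call for each square $Q$, with input set $S_Q$ and output $R_Q,\ell_Q$. Let $G_i$ and $L_i$ be the sums of $g(R_Q\mid S_Q)$ and of $\ell_Q$ over the squares of depth $i$.

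The marginal values of four consecutive children add up to the marginal value of their union. As the procedure keeps the best option,

$$\alpha_iG_i-L_i\ge\alpha_iG_{i+1}-L_{i+1}=\alpha_{i+1}G_{i+1}-L_{i+1}+G_{i+1}/H.$$

Summing, and using $\alpha_h\ge1$ and $L_h=\ell(W^*)$, we get

$$2G_0-L_0\ge G_h-\ell(W^*)+\frac1H\sum_{i=1}^hG_i. \tag{4}$$

Let $U$ be the union of the sets $R_Q$ over all squares except the root. List the squares in postorder. Each $S_Q$ is a union of sets $R_{Q'}$ with $Q'$ before $Q$, so submodularity gives

$$g(U)\le\sum_{i=1}^hG_i. \tag{5}$$

For a leaf $Q$ put $I_Q=I\cap V_Q$. Then $I_Q\subseteq R_Q$. The set $S_Q\subseteq U$ contains only components of earlier leaves, so it lies in the union of $U\setminus I$ and the earlier sets $I_{Q'}$. By submodularity and (3),

$$G_h\ge\sum_{Q\text{ leaf}}g(I_Q\mid S_Q)\ge g(I\mid U\setminus I)\ge w(I)-\frac{g(U)}H.$$

Together with (4) and (5), this yields $2G_0-L_0\ge w(I)-\ell(W^*)$.

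Let $W$ be the plan returned at the root, and let $R$ be a heaviest light subset of $V(W)$. Then $w(R)\ge G_0$ and $\ell(W)=L_0$. It remains to subtract $a_\pi+3D$ from both sides. □

**Theorem 4.2.** In the matroid version, a schedule of time $O(\log r)\cdot\mathrm{OPT}$ can be found deterministically in time $r^{O(\log\log r)}$ times a polynomial in the input size.

P r o o f. We choose a sequence of plans $W_i$ and light sets $R_i\subseteq V(W_i)$. Let $n_v$ count the sets chosen so far that contain $v$. Put $w(v)=d_v2^{-n_v}$ if $n_v<k$, and $w(v)=0$ otherwise. Let $\Phi=w(V)$, with initial value $\Phi_0$. We continue while $\Phi>2^{-k}\Phi_0/r$.

Some subtour of an optimal schedule has weight at least $\Phi/\mathrm{OPT}$ per unit of time. By Lemma 3.2(ii), for every $\mu\ge c_1\mathrm{OPT}/\Phi$ there are a plan $W^*$ and an independent $I\subseteq V(W^*)$ with $\mu w(I)\ge c(W^*)$. Lemma 4.1, applied to the weights $\mu w$, then returns a pair with $c(W)\le2\mu w(R)$.

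We try $\mu=c_12^{-j}\Phi_0/\Phi$ for $j=0,\dots,\lceil\log_2r\rceil$, and use the smallest value for which the returned pair satisfies this inequality. By (1), this value is at most $2c_1\mathrm{OPT}/\Phi$. Hence the chosen pair satisfies

$$0<c(W)\le4c_1\,\mathrm{OPT}\cdot\frac{w(R)}{\Phi}. \tag{6}$$

Each step increases some $n_v<k$, so there are at most $nk$ steps. The new total weight $\Phi'$ is at most $\Phi-w(R)/2$. Thus $w(R)/\Phi\le2\ln(\Phi/\Phi')$ in every step but the last, and $w(R)/\Phi\le1$ in the last. By (6),

$$\sum_ic(W_i)\le4c_1\,\mathrm{OPT}\,\big(2\ln(2^kr)+1\big)=O(\log r)\cdot\mathrm{OPT}.$$

At the end, the components with $n_v<k$ are placed one at a time. This takes time at most $2^k\Phi\le\Phi_0/r\le\mathrm{OPT}$.

Every set $A$ of the remaining components satisfies

$$\sum_i\operatorname{rank}(A\cap R_i)\ge\frac1k\sum_i|A\cap R_i|\ge|A|,$$

since each $R_i$ is light. By (2), these components can be partitioned into independent sets $I_i\subseteq R_i$. Lemma 3.2(i) completes the proof. □

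## 5. A POLYNOMIAL ALGORITHM FOR NOZZLES

The factor $\log\log r$ in the exponent arises because the procedure depends on the states at all levels above a square. For nozzle constraints, it is enough to remember only some of these levels.

Fix an integer $t\ge1$. A square is a *checkpoint* if it is a leaf or if its depth is divisible by $t$. A *record* at a square $Q$ of a frame consists of a state of $Q$ and of states for all checkpoints that properly contain $Q$. There are at most $\Delta^{2+H/t}$ records at each square.

A plan $W$ determines one record $\nu$ at every square, and we write $\nu\in W$. A record $\nu$ and an option $\omega$ for its state *produce* one record at each child. For a record $\nu$ at a leaf and a record $\mu$ at a checkpoint containing that leaf, write $\nu\preceq\mu$ if all the states listed in $\mu$ agree with those in $\nu$. In that case $\nu\in W$ implies $\mu\in W$.

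We form one linear program for all frames together. It has nonnegative variables $x_\nu$ for records and $x_{\nu\omega}$ for their options. It also has a nonnegative variable $y_{\nu vj}$ whenever $\nu$ is a record at a leaf $Q$ with a nonempty list, $v\in V_Q$, and nozzle $j$ fits $v$. The constraints are

$$x_\nu=\sum_\omega x_{\nu\omega},\qquad x_{\nu'}=\sum_{(\nu,\omega)\text{ producing }\nu'}x_{\nu\omega},\qquad\sum_{\nu\text{ at a root}}x_\nu\le n, \tag{7}$$

$$\sum_jy_{\nu vj}\le x_\nu,\qquad\sum_{\nu,j}y_{\nu vj}=1, \tag{8}$$

$$\sum_{\nu\preceq\mu}\sum_vy_{\nu vj}\le x_\mu. \tag{9}$$

In (7), the first equation is imposed at inner squares and the second at all squares except the roots. The equation in (8) is imposed for every component $v$. Inequality (9) is imposed for every nozzle $j$ and every record $\mu$ at a checkpoint. We minimize the sum of the $x_\nu$, weighted by $a_\pi+3D$ at the roots, by the length of the state at the leaves, and by zero elsewhere.

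Represent each subtour of an optimal schedule by a plan as in Lemma 3.2(ii). Count how often each record and option is used, and let $y$ indicate the record and nozzle that place each component. This is a feasible solution; (9) holds because a subtour uses each nozzle at most once. So an optimal solution $(x,y)$ has value at most $c_1\mathrm{OPT}$.

Draw a random plan $W$ as follows. Choose a root record $\nu$ with probability $x_\nu/n$; with the remaining probability, draw no plan, at no cost. At each record $\nu$ reached at an inner square, choose the option $\omega$ independently with probability $x_{\nu\omega}/x_\nu$. By (7) and induction,

$$\Pr[\nu\in W]=x_\nu/n,\qquad\mathbb E\,c(W)\le c_1\mathrm{OPT}/n. \tag{10}$$

Put $f_W(v,j)=y_{\nu vj}/x_\nu$, where $\nu\in W$ is the record at the leaf of $v$. If there is no such variable, put $f_W(v,j)=0$. The *load* of nozzle $j$ is $\lambda_W(j)=\sum_vf_W(v,j)$. Let $\kappa=4^t\lceil H/t\rceil$.

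**Lemma 5.1.** For every leaf record $\nu$ with $x_\nu>0$ and every nozzle $j$, we have $\mathbb E[\lambda_W(j)\mid\nu\in W]\le\kappa$.

P r o o f. Let $Q^0\supset Q^1\supset\dots\supset Q^p$ be the checkpoints containing the leaf $Q^p$ of $\nu$. Then $p\le\lceil H/t\rceil$. The leaf $Q^p$ contributes at most 1 to the load, by (9) with $\mu=\nu$.

The part of $Q^{i-1}$ outside $Q^i$ consists of at most $4^t-1$ checkpoints of the same depth as $Q^i$. Fix one of them, $Q'$. Condition on all the records of $W$ at this depth, and let $\mu$ be the one at $Q'$. The later choices inside $Q'$ have a distribution that depends only on $\mu$. They are independent of the choices inside $Q^i$, which decide whether $\nu\in W$.

By (10), each $\nu'\preceq\mu$ therefore occurs with conditional probability $x_{\nu'}/x_\mu$. So the expected contribution of $Q'$ is

$$\sum_{\nu'\preceq\mu}\sum_v\frac{y_{\nu'vj}}{x_\mu}\le1.$$

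The total is at most $1+p(4^t-1)\le\kappa$. □

**Theorem 5.2.** For nozzle constraints and every fixed $\varepsilon>0$, a randomized polynomial algorithm finds a schedule of expected time $O(\log^{1+\varepsilon}r)\cdot\mathrm{OPT}$.

P r o o f. Take $t=\lceil(\varepsilon/2)\log_2\log_2r\rceil$. Then $\Delta^{H/t}=r^{O(1/\varepsilon)}$, so the linear program has polynomial size. Moreover, $\kappa=O(\log^{1+\varepsilon}r)$.

Put $K=\lceil\max\{8\kappa,16\ln r\}\rceil$ and make $Kn$ independent draws. For a draw $W$, let $Y_W(v)$ be the sum of $f_W(v,j)$ over the nozzles with $\lambda_W(j)\le2\kappa$. By (8), $0\le Y_W(v)\le1$. By (10), Lemma 5.1 and Markov's inequality,

$$\mathbb E\,Y_W(v)\ge\sum_{\nu,j}\frac{y_{\nu vj}}{n}\cdot\frac12=\frac1{2n}.$$

Call $v$ *covered* if $\sum_WY_W(v)\ge K/4$. By the Chernoff bound, $v$ fails to be covered with probability at most $e^{-K/16}\le1/r$. We place the uncovered components one at a time. By (1), this takes expected time at most OPT.

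Now build a network with an arc of capacity 1 from the source to each covered component, and an arc of capacity 1 from each pair (draw $W$, nozzle $j$) to the sink. Join $v$ to $(W,j)$ if $v\in V(W)$ and $j$ fits $v$. On each such arc with $\lambda_W(j)\le2\kappa$, put the amount $f_W(v,j)/(2\kappa)$.

Every pair receives at most 1, and every covered component sends at least $K/(8\kappa)\ge1$. After reducing these amounts where necessary, we have a flow that saturates all the source arcs. An integer maximum flow therefore distributes the covered components into independent subsets of the sets $V(W)$. By Lemma 3.2(i) and (10), their expected total time is at most $Kc_1\mathrm{OPT}$. □

## 6. THE LOWER BOUND

We start from the following result (see [11]). For some constant $\gamma>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a $\gamma$ fraction of the edges monochromatic. We call these *positive* and *negative* graphs. Let such a graph have vertex set $V_0$, with $N=|V_0|$, and edge set $E$. We may assume $|E|\ge400$. Fix an integer $h\ge2$.

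Order the two ends of every edge. Let $C$ be the set of the six ordered pairs of distinct colours. For an integer $u$, put

$$X=E^u,\quad Y=V_0^u,\quad A=C^u,\quad B=\{1,2,3\}^u,\quad q=6^u.$$

Write $x\sim y$ if $y_i$ is an end of $x_i$ for every $i$. An element $a\in A$ colours the ends of each $x_i$, and so it determines colours $a|_{x,y}\in B$ for $y$. Each $\beta\in B$ arises in this way from exactly $2^u$ elements $a$.

Consider the game in which $y$ is uniform and $x$ is uniform subject to $x\sim y$. Then $x$ is uniform in $X$. One player sees $x$ and answers $a\in A$, the other sees $y$ and answers $\beta\in B$, and they win if $a|_{x,y}=\beta$.

For a negative graph and $u=1$, they win with probability at most $1-\gamma/2$. By the parallel repetition theorem [18], for general $u$ they win with probability at most $2^{-cu}$, where $c>0$ is a constant. We choose $u=\Theta(\log h)$ so that this is at most

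$$s=\frac1{64h^4}.$$

Let $\mathcal T$ be the tree of height $h$ in which the children of each inner node are indexed by $X\times A$. It has $T=(6|E|)^{uh}$ leaves. We define a random set $\Gamma$ of leaves, starting by selecting the root. At each selected inner node, independently of the others, do the following.

- Choose $y\in Y$ uniformly.
- For each $\beta\in B$, independently choose a uniform $x_\beta\sim y$.
- For each $\beta$, select all the children $(x_\beta,a)$ with $a|_{x_\beta,y}=\beta$.

This selects $3^u2^u=q$ distinct children. Let $\Gamma$ be the set of selected leaves, so $|\Gamma|=q^h$.

Suppose the graph has a proper colouring $\varphi$. For a $u$-tuple $g$ of permutations of the colours, let $a_g(x)\in A$ colour the ends of $x_i$ by $g_i\circ\varphi$. For a sequence $\mathbf g=(g^1,\dots,g^h)$ of such tuples, let $S_{\mathbf g}$ be the set of leaves whose path from the root uses, at each step $l$, a child of the form $(x,a_{g^l}(x))$.

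**Lemma 6.1.** For a positive graph, the $q^h$ sets $S_{\mathbf g}$ partition the leaves. Every possible $\Gamma$ meets each of them in exactly one leaf.

P r o o f. Exactly one permutation maps a given pair of distinct colours to another given pair. Hence every child has the form $(x,a_g(x))$ for exactly one $g$, which gives the partition.

Fix $g$ and $y$. For every $x\sim y$, the restriction $a_g(x)|_{x,y}$ is the same element $\beta=(g_i(\varphi(y_i)))_i$. So exactly one selected child has the form $(x,a_g(x))$, namely $(x_\beta,a_g(x_\beta))$. Induction on the depth finishes the proof. □

For a negative graph, the selected children behave almost like a random set.

**Lemma 6.2.** Let the graph be negative. Mark each child $(x,a)$ of a node with probability $p_{x,a}$, independently of the other marks and of the selection. Put $z=|X|^{-1}\sum_{x,a}p_{x,a}$. For $0<\theta\le1/2$, the probability $p$ that some selected child is marked satisfies

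$$p\le(1-\theta)z+\theta^2+3\sqrt s.$$

P r o o f. If $z\ge2$, the right side is at least 1. So assume $z<2$.

Put $z_x=\sum_ap_{x,a}$, and let $z_y$ be the mean of $z_x$ over $x\sim y$. Then $\mathbb E_yz_y=z$. Given $y$, let $P_\beta(y)$ be the probability that one of the children selected for $\beta$ is marked. For fixed $y$, these events are independent, and $\sum_\beta P_\beta(y)\le z_y$. Let $m_y=\max_\beta P_\beta(y)$, attained at $\beta(y)$.

Call $x$ heavy if $z_x>1/\sqrt s$. At most a $z\sqrt s$ fraction of $X$ is heavy. Hence

$$\mathbb E_ym_y\le z\sqrt s+\mathbb E_{x\sim y}\Big[\mathbf 1_{x\text{ not heavy}}\sum_{a:\ a|_{x,y}=\beta(y)}p_{x,a}\Big].$$

Let the second player answer $\beta(y)$. For $x$ not heavy, let the first player answer $a$ with probability at least $\sqrt s\,p_{x,a}$. They win with probability at least $\sqrt s$ times the last expectation, so that expectation is at most $\sqrt s$. Thus $\mathbb E_ym_y\le3\sqrt s$.

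For $P\in[0,1]$ we have $1-P\ge e^{-P}(1-P^2)$. With $Z=\sum_\beta P_\beta(y)$, it follows that

$$\prod_\beta(1-P_\beta(y))\ge e^{-Z}(1-m_yZ)\ge e^{-z_y}-m_y.$$

Averaging over $y$ and using convexity gives $p\le1-e^{-z}+3\sqrt s$. Finally, the maximum over $z$ of $1-e^{-z}-(1-\theta)z$ is $\theta+(1-\theta)\ln(1-\theta)$, which is at most $\theta^2$. □

For a nonempty set $S$ of leaves, call a node *used* if it has a descendant in $S$, a leaf being its own descendant. Give a node of depth $l$ the weight $|X|^{-l}$, and let $\|S\|$ be the total weight of the used nodes. The root alone shows that $\|S\|\ge1$.

**Lemma 6.3.** For a negative graph, $\Pr[\Gamma\cap S\ne\emptyset]\le8\|S\|/h^2$.

P r o o f. For a node $w$ at height $j$ above the leaves, let $p_w$ be the probability that the selection started at $w$ reaches $S$. Put $\tilde p_w=(j+2)(j+3)p_w$. Unused nodes have $\tilde p_w=0$, and used leaves have $\tilde p_w=6$.

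At a used inner node, apply Lemma 6.2 with $\theta=2/(j+3)$. The choice of $s$ gives $3\sqrt s\le\theta^2$. Multiplying by $(j+2)(j+3)$, we obtain

$$\tilde p_w\le8+\frac1{|X|}\sum_{w'\text{ child of }w}\tilde p_{w'}.$$

Expanding this from the root gives $\tilde p_{\mathrm{root}}\le8\|S\|$. □

We now put the leaves in the plane so that tour lengths reflect $\|S\|$. The $u$ coordinates of a child are encoded at $u$ successive scales. At each scale a set $S_{\mathbf g}$ then uses one sixth of the available positions, rather than a fraction $1/q$.

A leaf is a word $\xi_1\dots\xi_{uh}$ over the alphabet $E\times C$, and a node of depth $l$ is a prefix of length $ul$. Put $b=\lceil\sqrt{6|E|}\,\rceil$. Since $|E|\ge400$, we have $8b\le|E|$ and $b^2\le7|E|$. Fix an injection $\psi:E\times C\to\{0,\dots,b-1\}^2$ and set

$$\delta_i=2^{\,i-u\lceil i/u\rceil}\,|E|^{-i}.$$

Then

$$\delta_{ul}=|X|^{-l},\qquad\delta_{i+1}\le\frac{2\delta_i}{|E|},\qquad\sum_{i=1}^{uh}\delta_i|E|^i\le2h.$$

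A word of any length gets the position $\sum_i\delta_i\psi(\xi_i)$. The camera is at $o=(-1,0)$.

**Lemma 6.4.** Every nonempty set $S$ of leaves has $\tau(S)\ge\|S\|/4$. For a positive graph, $\tau(S_{\mathbf g})\le29h$ for every $\mathbf g$.

P r o o f. Two leaves that first differ in letter $i$ are at distance at least $\delta_i-2b\delta_{i+1}\ge\delta_i/2$. Every leaf is at distance at least 1 from $o$.

View a tour as a sequence of steps between $o$ and the leaves of $S$. Charge the weight of each used node to a step that enters its set of descendants. A step from $o$ is charged at most 2. A step between leaves that first differ in letter $i$ enters only nodes of depth $l$ with $ul\ge i$, so it is charged at most $2\delta_i$. No step is charged more than four times its length. This proves the first claim.

The words of $S_{\mathbf g}$ have exactly $|E|^{i-1}$ prefixes of length $i-1$, since each letter is determined by its edge. At the position of each such prefix, attach a spanning tree of the grid $\delta_i\{0,\dots,b-1\}^2$. Do this for all $i$ and join the origin to $o$. The union is connected and contains $S_{\mathbf g}$. Its length is at most

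$$1+\sum_i|E|^{i-1}b^2\delta_i\le1+14h.$$

Doubling it gives the second claim. □

**Theorem 6.5.** Consider instances in the plane with a single pass, of time zero, in which each component fits exactly one nozzle.

(i) Approximating OPT within any constant factor is NP-hard.

(ii) For $\varepsilon>0$, no randomized quasi-polynomial algorithm has ratio $O(\log^{1-\varepsilon}r)$, unless NP has randomized quasi-polynomial algorithms.

(iii) No randomized quasi-polynomial algorithm has ratio $o(\log r/(\log\log r)^2)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{N^\delta})$ for every $\delta>0$.

P r o o f. Put $r=Th^4$ and draw independent copies $\Gamma_1,\dots,\Gamma_r$ of $\Gamma$. At each leaf of $\Gamma_j$ put one component that fits only nozzle $j$. Then $n=rq^h\le r^2$, and the instance is constructed in time polynomial in $r$.

If the graph is positive, then by Lemma 6.1 the components located in $S_{\mathbf g}$ form an independent set, and these sets partition $V$. By Lemma 6.4,

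$$\mathrm{OPT}\le29h\,q^h.$$

Suppose the graph is negative. By Hoeffding's inequality, with probability at least $1-2^Te^{-2T}$ every set $S$ of leaves meets at most $r(\Pr[\Gamma\cap S\ne\emptyset]+h^{-2})$ of the sets $\Gamma_j$. Assume that this holds.

A subtour whose positions form the set $S$ places at most one component for each $\Gamma_j$ that meets $S$. By Lemmas 6.3 and 6.4, it places at most

$$\frac{9r\|S\|}{h^2}\le\frac{36r\,\tau(S)}{h^2}$$

components. All $rq^h$ components must be placed, so

$$\mathrm{OPT}\ge h^2q^h/36.$$

The gap between the two cases is $\Omega(h)$, while $\log r=\Theta(h\log h\log N)$. We now choose $h$.

(i) Let $h$ be a large constant. The process defining $\Gamma$ then has polynomially many outcomes, all equally likely. Use one nozzle for each outcome instead of sampling. The reduction becomes deterministic and polynomial, and the same bounds hold.

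(ii) Let $h=\lceil\log^{M}N\rceil$, with a constant $M$ large in terms of $\varepsilon$. Then $r$ is quasi-polynomial in $N$, and $\log^{1-\varepsilon}r=o(h)$.

(iii) Let $h=\lceil N^\eta\rceil$ for a constant $\eta>0$. Then $h=\Theta(\log r/(\log\log r)^2)$. A quasi-polynomial algorithm with the stated ratio distinguishes the two cases in time $2^{N^{O(\eta)}}$, and $\eta$ can be arbitrarily small. □

In these instances the least number of subtours is $q^h$ in both cases, and the good schedule for a positive graph attains it. So the theorem also applies to finding the fastest schedule among those with the fewest subtours.

## 7. CONCLUSION

With fixed nozzles and feeders, the number of subtours can be minimized exactly [6]. For their travel time in the plane, we have shown that the best exponent of $\log r$ in a polynomial-time approximation ratio is 1, in the sense of Theorems 5.2 and 6.5 and provided NP has no randomized quasi-polynomial algorithms. These bounds describe the growth with the number of nozzles. Their constants are large, and they give no practical advantage for a head with four nozzles.

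The following questions remain open.

- Can ratio $O(\log r)$ be achieved in polynomial time? For arbitrary matroids, we do not obtain even $O(\log^{1+\varepsilon}r)$ in polynomial time.
- Is $O(\log r)$ achievable in every metric space? The proof of Lemma 4.1 needs sibling calls to work with disjoint sets of components, and this is where the geometry is used.
- What is the approximability when the nozzles and the feeder positions are chosen together with the schedule?

## REFERENCES

[1] A. Antoniadis, S. Kisfaludi-Bak, B. Laekhanukit, and D. Vaz: On the approximability of the traveling salesman problem with line neighborhoods. arXiv:2008.12075, 2020.

[2] S. Arora: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM *45* (1998), 753–782.

[3] M. Ayob and G. Kendall: A survey of surface mount device placement machine optimisation: Machine classification. European J. Oper. Res. *186* (2008), 893–914.

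[4] É. Bamas, S. Li, and L. Rohwedder: Randomized rounding over dynamic programs. Preprint, 2025.

[5] A. Belgi and Z. Nutov: Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[6] K. Cechlárová and T. Fleiner: Optimization of an SMD placement machine and flows in parametric networks. Kybernetika *47* (2011), 722–731.

[7] P. Chalermsook, S. Das, B. Laekhanukit, and D. Vaz: Beyond metric embedding: Approximating group Steiner trees on bounded treewidth graphs. In: Proc. SODA 2017, pp. 737–751.

[8] C. Chekuri, G. Even, and G. Kortsarz: A greedy approximation algorithm for the group Steiner problem. Discrete Appl. Math. *154* (2006), 15–34.

[9] C. Chekuri and M. Pál: A recursive greedy algorithm for walks in directed graphs. In: Proc. FOCS 2005, pp. 245–253.

[10] U. Feige: A threshold of ln n for approximating set cover. J. ACM *45* (1998), 634–652.

[11] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan: Approximating the domatic number. SIAM J. Comput. *32* (2002), 172–195.

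[12] N. Garg, G. Konjevod, and R. Ravi: A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms *37* (2000), 66–84.

[13] M. Haimovich and A. H. G. Rinnooy Kan: Bounds and heuristics for capacitated routing problems. Math. Oper. Res. *10* (1985), 527–542.

[14] E. Halperin and R. Krauthgamer: Polylogarithmic inapproximability. In: Proc. STOC 2003, pp. 585–594.

[15] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi: Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In: Proc. ICML 2019.

[16] B. Korte and J. Vygen: Combinatorial Optimization, Theory and Algorithms. Springer, Berlin 2008.

[17] J. Luo, J. Liu, and Y. Hu: An MILP model and a hybrid evolutionary algorithm for integrated operation optimisation of multi-head surface mounting machines in PCB assembly. Internat. J. Production Res. *55* (2017), 145–160.

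[18] R. Raz: A parallel repetition theorem. SIAM J. Comput. *27* (1998), 763–803.

[19] S. Safra and O. Schwartz: On the complexity of approximating TSP with neighborhoods and related problems. Comput. Complexity *14* (2006), 281–307.
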